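# A SHORT PROOF OF THE BORWEIN–FITZPATRICK DUALITY INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convex–Lipschitz mean value inequality of Borwein and Fitzpatrick on compact convex subsets of $\mathbb R^n$. The proof applies Kakutani's finite dimensional fixed point theorem to a polygon, and uses no smoothing, integration or function spaces. It yields a single inequality containing both their three function and their two function theorems. We also show that the inequality implies Brouwer's theorem, and that it can fail for closed bounded convex sets in Hilbert space.

**Key words** Mean value inequality, sandwich theorem, Fenchel conjugate, Clarke subdifferential, Kakutani fixed point theorem.

## 1. Introduction and Preliminaries

Clarke and Ledyaev [4] proved a mean value inequality comparing the values of a Lipschitz function on two convex sets, and Lewis and Ralph [10] showed that in $\mathbb R^n$ it is equivalent to a nonlinear sandwich theorem. Borwein and Fitzpatrick [2, Theorem 2.2] gave a direct proof of an inequality containing both results, stated below as Theorem 2.2. Our purpose is to prove that inequality more simply.

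The proof in [2] first treats smooth data. The Arzelà–Ascoli and Schauder theorems produce an arc solving an integral equation, and Fenchel's equation is integrated along it. The general case then requires regularising the two convex functions, mollifying the Lipschitz function, relating the mollified gradients to the Clarke subdifferential, and removing these approximations. The variational arguments of [7] and [8] concern different inequalities. In [8] one of the two sets is a point, while [7] estimates $\inf_Y z^*-\inf_X z^*$ for a subgradient $z^*$, rather than the quantity $\inf_Y z^*-\sup_X z^*$ of [4].

We keep the idea, from [4] and [2], of finding a suitable path by a fixed point argument. Our path is a polygonal counterpart of the arc in [2]. The simplification comes from attaching to each edge an additional unknown, a slope for which the mean value formula on that edge holds exactly. The nonsmooth data can then be used as they are given, and the estimate is a telescoping sum with no error term.

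Section two contains the proof. In section three we deduce the two function theorem, for which [2] uses a second fixed point argument. Section four shows that the inequality implies Brouwer's theorem, and gives an example of the kind requested in [2, Open Problem (ii)]. The remainder of this section contains notation, two classical theorems and one lemma.

We write $[X,Y]$ for the convex hull of $X\cup Y$, and $I_X$ for the function equal to $0$ on $X$ and $+\infty$ elsewhere. The conjugate of $f$ is $f^*(p):=\sup_x\{\langle x,p\rangle-f(x)\}$. For $g$ Lipschitz near $z$, Clarke's directional derivative and subdifferential are

$$g^\circ(z;d):=\limsup_{w\to z,\ t\downarrow0}\frac{g(w+td)-g(w)}{t},\qquad \partial g(z):=\{p:\langle d,p\rangle\le g^\circ(z;d)\ \text{for all } d\}.$$

The definition makes $g^\circ(\cdot\,;d)$ upper semicontinuous. We put $\partial g(C):=\bigcup_{z\in C}\partial g(z)$, and say that $g$ is *Lipschitz near $C$* if it is Lipschitz on an open set containing $C$. A Lipschitz function given only on $C$ has Lipschitz extensions to $\mathbb R^n$, and our results apply to each of them. See also the remark ending section two.

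**Kakutani's theorem** [9]. *Let $K\subset\mathbb R^m$ be nonempty, compact and convex. If $\Phi$ assigns to each point of $K$ a nonempty convex subset of $K$ and has closed graph, then $w\in\Phi(w)$ for some $w\in K$.*

**Lebourg's mean value theorem** [3, Theorem 2.3.7]. *If $g$ is Lipschitz near the segment $[u,v]$, then $g(v)-g(u)=\langle v-u,p\rangle$ for some $p\in\partial g([u,v])$.*

For $u=v$ the latter is the standard fact that $\partial g(u)\neq\emptyset$.

The slopes we need are a set-valued form of the discrete gradients used in numerical analysis [6].

**Lemma 1.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $g$ be Lipschitz near $C$ with constant $L$. For $u,v\in C$ let $D(u,v)$ be the set of $p\in\mathbb R^n$ such that*

$$\langle v-u,p\rangle=g(v)-g(u)\qquad\text{and}\qquad \langle d,p\rangle\le\max_{z\in[u,v]}g^\circ(z;d)\quad\text{for all }d.$$

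*Then $D(u,v)$ is a nonempty convex subset of $B_L:=\{p:\|p\|\le L\}$, the graph of $D$ is closed, and $D(u,u)=\partial g(u)$.*

**Proof.** Lebourg's theorem supplies an element of $D(u,v)$. Convexity and the formula for $D(u,u)$ are immediate, and $g^\circ(z;d)\le L\|d\|$ gives $D(u,v)\subset B_L$.

Suppose $p_i\in D(u_i,v_i)$ and $(u_i,v_i,p_i)\to(u,v,p)$. The equation passes to the limit. Given $d$, choose $z_i\in[u_i,v_i]$ with $\langle d,p_i\rangle\le g^\circ(z_i;d)$. A subsequence of $(z_i)$ converges to some $z\in[u,v]$, and upper semicontinuity gives $\langle d,p\rangle\le g^\circ(z;d)$. QED

## 2. Three Functions

It saves notation to treat the two convex functions as one function of two variables.

**Theorem 2.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $g$ be Lipschitz near $C$. Let $F:\mathbb R^n\times\mathbb R^n\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with $\operatorname{dom}(F)\subset C\times C$. Then some $z^*\in\partial g(C)$ satisfies*

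$$F^*(z^*,-z^*)\le\max_{x,y\in C}\{g(x)-g(y)-F(x,y)\}.$$

**Proof.** Denote the right side by $\mu$, and put

$$H(p):=F^*(p,-p)=\max_{x,y\in C}\{\langle x-y,p\rangle-F(x,y)\}.$$

Both maxima are finite and attained, since $F$ is proper and lower semicontinuous and $C$ is compact. Thus the set of maximisers

$$A(p):=\{(x,y)\in C\times C:\ F(x,y)+H(p)\le\langle x-y,p\rangle\}$$

is nonempty. It is convex because $F$ is convex, and $A$ has closed graph because $F$ and $H$ are lower semicontinuous.

Fix a positive integer $N$. To each point $w=(x_k,y_k,p_k)_{k=1}^N$ of $K:=(C\times C\times B_L)^N$ associate the polygon with vertices

$$z_k:=\frac{x_1+\dots+x_k+y_{k+1}+\dots+y_N}{N}\in C,\qquad k=0,\dots,N,$$

and the set

$$\Phi(w):=\prod_{k=1}^N\big(A(p_k)\times D(z_{k-1},z_k)\big)\subset K.$$

The vertices depend continuously on $w$. So, by Lemma 1.1 and the properties of $A$, the map $\Phi$ has closed graph and nonempty convex values. Kakutani's theorem gives a point $w$ with

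$$(x_k,y_k)\in A(p_k)\quad\text{and}\quad p_k\in D(z_{k-1},z_k),\qquad k=1,\dots,N.$$

Since $N(z_k-z_{k-1})=x_k-y_k$, these inclusions give

$$N\big(g(z_k)-g(z_{k-1})\big)=\langle x_k-y_k,p_k\rangle\ge F(x_k,y_k)+H(p_k).$$

Now average over $k$. The left side telescopes, and the mean of the pairs $(x_k,y_k)$ is $(z_N,z_0)$. By convexity of $F$,

$$g(z_N)-g(z_0)\ge F(z_N,z_0)+\min_k H(p_k).$$

Hence $H(p_k)\le\mu$ for some $k$. For that $k$ the triple $(z_{k-1},z_k,p_k)$ belongs to

$$S:=\{(u,v,p)\in C\times C\times B_L:\ p\in D(u,v),\ H(p)\le\mu\}.$$

The set $S$ is compact and does not depend on $N$. For every $N$ it contains a point with $\|u-v\|\le\operatorname{diam}(C)/N$, so it contains a point of the form $(z,z,z^*)$. Then $z^*\in D(z,z)=\partial g(z)$ and $H(z^*)\le\mu$. QED

**Theorem 2.2.** (The Borwein–Fitzpatrick inequality, [2]) *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $g$ be Lipschitz near $C$. Let $f$ and $h$ be proper, convex and lower semicontinuous, with domains contained in $C$. Then some $z^*\in\partial g(C)$ satisfies*

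$$\min_C(f-g)+\min_C(h+g)\le-f^*(z^*)-h^*(-z^*)\le\min_C(f+h).$$

**Proof.** The first inequality is Theorem 2.1 for $F(x,y):=f(x)+h(y)$. For the second, add $-f^*(z^*)\le f(x)-\langle x,z^*\rangle$ and $-h^*(-z^*)\le h(x)+\langle x,z^*\rangle$. QED

As in [2], the two earlier results are special cases.

**Corollary 2.3.** (Lewis–Ralph, [10]) *If in Theorem 2.2 we have $f\ge g\ge-h$ on $C$, then $f^*(z^*)+h^*(-z^*)\le0$ for some $z^*\in\partial g(C)$.*

**Proof.** Both minima on the left in Theorem 2.2 are nonnegative. QED

**Corollary 2.4.** (Clarke–Ledyaev, [4]) *Let $X,Y\subset\mathbb R^n$ be nonempty, compact and convex, and let $g$ be Lipschitz near $[X,Y]$. Then some $z^*\in\partial g([X,Y])$ satisfies*

$$\max_{x\in X,\ y\in Y}\langle x-y,z^*\rangle\le\max_X g-\min_Y g.$$

**Proof.** Apply Theorem 2.2 on $[X,Y]$ with $f:=I_X$ and $h:=I_Y$. QED

**Remark.** When $C$ has an interior point $c$, no extension of $g$ beyond $C$ is needed. If $g$ is Lipschitz on $C$ and $0<\lambda<1$, then $g_\lambda(x):=g(c+\lambda(x-c))$ is Lipschitz near $C$, and $\partial g_\lambda(C)\subset\lambda\,\partial g(\operatorname{int}C)$. Apply Theorem 2.1 to $g_\lambda$ and let $\lambda\uparrow1$. The subgradients obtained are bounded, $g_\lambda\to g$ uniformly on $C$, and $F^*$ is lower semicontinuous. So the conclusion holds with $z^*$ a limit of subgradients of $g$ at interior points of $C$.

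## 3. Two Functions

Concentrating $F$ on the graph of a dilation gives [2, Theorem 3.2].

**Theorem 3.1.** (Borwein–Fitzpatrick) *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ be proper, convex and lower semicontinuous with domain contained in $C$. Let $\alpha\ne1$ and let $g$ be Lipschitz near $[C,\alpha C]$. Then some $z^*\in\partial g([C,\alpha C])$ and $a\in C$ satisfy*

$$f^*(z^*)\le\frac{g(\alpha a)-g(a)}{\alpha-1}-f(a).$$

**Proof.** For $a\in C$ set

$$F(\alpha a,a):=(\alpha-1)f(a)\quad\text{if }\alpha>1,\qquad F(a,\alpha a):=(1-\alpha)f(a)\quad\text{if }\alpha<1,$$

and let $F$ be $+\infty$ elsewhere. In both cases $F$ is proper, convex and lower semicontinuous, and $F^*(p,-p)=|\alpha-1|f^*(p)$. Apply Theorem 2.1 on $[C,\alpha C]$ and divide by $|\alpha-1|$. QED

## 4. A Converse and an Example

Borwein and Fitzpatrick suggest that fixed point theory is unavoidable in their inequality. We support this by deducing Brouwer's theorem from Corollary 2.4. The test function is the Lagrangian of a fixed point equation. A related function is used in [5] to connect fixed points with min-max problems.

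Let $E$ be a real Hilbert space with closed unit ball $B$, and let $P:E\to B$ be the nearest point projection. For $T:B\to B$ put $\delta(T):=\inf_{b\in B}\|b-Tb\|$.

**Lemma 4.1.** *Let $T:B\to B$ be Lipschitz and let $r>0$. On $E\times E$ define*

$$g(u,v):=\langle v,u-TPu\rangle,\qquad X:=\{(u,0):\|u\|\le r\},\qquad Y:=\{(v,v):\|v\|\le r\}.$$

*Then $g$ is Lipschitz on bounded sets and $\sup_Xg-\inf_Yg\le1/4$, while every $z^*$ in the range of $\partial g$ satisfies*

$$\sup_{x\in X,\ y\in Y}\langle x-y,z^*\rangle\ge r\,\delta(T).$$

**Proof.** As an inner product of two Lipschitz maps, $g$ is Lipschitz on bounded sets. It vanishes on $X$, and $g(v,v)\ge\|v\|^2-\|v\|\ge-1/4$.

Let $z^*=(p,q)\in\partial g(u,v)$. Since $g$ is linear in its second variable and $TP$ is continuous,

$$\langle d,q\rangle\le g^\circ\big((u,v);(0,d)\big)=\langle d,u-TPu\rangle\quad\text{for all }d\in E.$$

Thus $q=u-TPu$. As $P$ is nonexpansive and fixes $TPu$, we have $\|q\|\ge\|Pu-TPu\|\ge\delta(T)$. The supremum in the statement equals $r\|p\|+r\|p+q\|$, which is at least $r\|q\|$. QED

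**Proposition 4.2.** *Corollary 2.4 in $\mathbb R^{2n}$ implies that every continuous map $T$ of the closed unit ball of $\mathbb R^n$ into itself has a fixed point.*

**Proof.** If $T$ is Lipschitz, Corollary 2.4 and Lemma 4.1 give $r\,\delta(T)\le1/4$ for every $r>0$, so $\delta(T)=0$. A continuous $T$ is a uniform limit of Lipschitz maps of $B$ into itself, namely polynomial approximations followed by $P$. So again $\delta(T)=0$, and this infimum is attained by compactness. QED

**Example 4.3.** Let $E:=\ell_2$. By a theorem of Benyamini and Sternfeld [1], the closed unit ball of any infinite dimensional normed space admits a Lipschitz self-map $T$ with $\delta(T)>0$. Choose $r>1/(4\delta(T))$ and take $g$, $X$ and $Y$ from Lemma 4.1. Put $f:=I_X$ and $h:=I_Y$, and let $C$ be the closure of $[X,Y]$. Then $C$ is closed, bounded and convex, and $g$ is Lipschitz near $C$, but

$$\sup(g-f)+\sup(-g-h)\le\frac14<r\,\delta(T)\le\inf_{z^*\in\partial g(E\times E)}\{f^*(z^*)+h^*(-z^*)\}.$$

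This answers [2, Open Problem (ii)], with the infimum there taken over subgradients of $g$ as in Theorem 2.2. It does not conflict with [2, Theorem 5.1], where $z^*$ is allowed to lie in the weak\* closure of the range of $\partial g$.
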